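\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\semi}{sc}
\DeclareMathOperator{\Orth}{Orth}
\allowdisplaybreaks

\begin{document}

\title{A Non-Backtracking Law for the Communication Cost of Low-Rank Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank compression in federated learning (FL) rests on the expectation that a compact model can be trained with compact messages. When no client has enough data to see the low-rank structure on its own, compact messages must be paid for with interaction. We determine the price in the spiked Gaussian model with $n\times n$ weights and clients of unequal quality. Every communication pattern, whether synchronous, asynchronous, partially participating or decentralized, has an amplification factor $A$, which is a weighted count of the non-backtracking client sequences that it supports. We prove that no protocol, however it encodes its messages, learns anything with much fewer than $n^2/A$ bits per client. Conversely, low-rank messages on both links reach centralized accuracy with about $n^2/A+n$ bits and a few closing rounds. The bounds agree up to factors polynomial in the number of messages, whereas $A$ is typically exponential in it. For $K$ synchronous clients of signal strength $\lambda\in(K^{-1/2},1)$, the optimal number of rounds with $b$ bits per client is $\ln(n^2/b)/\ln\rho$ up to an additive doubly logarithmic term, where $\rho=(K-1)\lambda^2/(1-\lambda^2)$.
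\end{abstract}

\section{Introduction}
Modern learning models are large, and their training data are often spread over many devices. Federated learning (FL) \cite{mcmahan} trains such models by exchanging messages instead of data, which makes communication a principal cost. It is most valuable when each device has too little data to learn the model alone.

Trained weight matrices often look like a few strong directions on top of a random bulk \cite{martin}, and many methods therefore transmit low-rank factors \cite{vogels,qiao,schotthofer}. In FedDLR, proposed by Qiao \textit{et al.} \cite{qiao}, the clients and the server both apply a truncated singular value decomposition (TSVD) before transmitting. Its analysis leaves a truncation error, and later work shows that local truncation can slow or stall training \cite{peng,liu}. A basic difficulty is that a client truncates \emph{before} averaging. If its own signal is below the spectral threshold \cite{bbp,bgn}, then the directions that matter globally are invisible to it. It can only learn what to send from the downlink, over several rounds. How much can this interaction reduce the number of bits?

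Existing results do not answer this question. Analyses of distributed principal component analysis \cite{garber,baharav} treat particular estimators. Lower bounds for arbitrary protocols \cite{boutsidis,barnes,dudeja} constrain the total communication rather than its dependence on the number of rounds. The closest results are in query models. Simchowitz \textit{et al.} \cite{simchowitz} show that recovering a spike takes logarithmically many matrix--vector products. Kacham and Woodruff \cite{kacham} show that $\Omega(\log(n^2/m)/\log\log n)$ rounds are needed with $m$ linear measurements per round. Neither result applies to a client that runs an SVD, or any other nonlinear computation, on its whole matrix.

In this paper, we answer the question in the spiked Gaussian model, for arbitrary encoders and for every communication pattern. A one-line recursion assigns an amplification factor $A$ to the pattern. Theorem~\ref{thm:lower} shows that about $n^2/A$ bits per client are necessary. Theorem~\ref{thm:upper} gives a matching method with low-rank messages on both links, which we call federated non-backtracking Lanczos (FedNBL). Together they identify the exact exponential rate at which interaction lowers the bit cost. They therefore give the optimal number of rounds with its leading constant, as a function of the clients' data quality and of the network delays. The main technical step is to show that a client can multiply the Fisher information it receives from the others by $\lambda^2/(1-\lambda^2)$, where $\lambda$ is its signal strength, and by essentially no more.

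Section~\ref{sec:model} describes the model and FedNBL. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} evaluates them for common patterns, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{System Model and Algorithm}\label{sec:model}
This section defines the learning problem, the class of protocols and the amplification factor, and then presents FedNBL. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\subsection{Federated Learning System}
The unknown weight matrix is $W^\star=\frac1n\sum_{i=1}^r u_iv_i^T$, where the $u_i,v_i\sim\mathcal N(0,I_n)$ are independent. Client $k\in\{1,\dots,K\}$ holds
\begin{equation}
Y_k=\lambda_kW^\star+Z_k\in\R^{n\times n},
\end{equation}
where the $Z_k$ have independent $\mathcal N(0,1/n)$ entries. This is the sufficient statistic for learning a linear layer from whitened inputs and Gaussian label noise, with $\lambda_k^2$ proportional to the size of the local dataset. The local loss is $f^k(W)=\frac12\|\lambda_kW-Y_k\|_F^2$.

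We keep $K$, $r$ and the $\lambda_k$ fixed. Positive constants $c,C$ may depend on them and may change from line to line. The risk of an estimate $\hat W$ is
\[
\cE(\hat W)=\tfrac1r\E\|\hat W-W^\star\|_F^2,
\]
so the trivial estimate $\hat W=0$ has risk $1$.

Let $\theta^2=\sum_k\lambda_k^2$. The pooled matrix $\bar Y=\theta^{-1}\sum_k\lambda_kY_k$ has the form $\theta W^\star+\bar Z$, with $\bar Z$ distributed as $Z_1$. We use the following phase transition \cite{bgn}. As $n\to\infty$, the $r$ largest singular values of such a matrix tend to $\theta+1/\theta$ if $\theta>1$ and to $2$ otherwise, and the next one tends to $2$. The same holds when the signal vectors are exactly orthonormal.

\begin{assumption}[Collaboration Is Needed]\label{ass}
We have $0<\lambda_k<1$ for every $k$, and $\theta>1$.
\end{assumption}
Thus the signal is visible in the pooled spectrum but in no local one. Our benchmark is the centralized TSVD with optimal shrinkage \cite{gavish}, namely $\hat W_{\rm cen}=(1-\theta^{-2})\sum_{i\le r}\hat u_i\hat v_i^T$, where $\hat u_i,\hat v_i$ are the leading singular vectors of $\bar Y$. Its risk tends to
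\[
\cE_{\rm cen}=1-(1-\theta^{-2})^2<1 .
\]

A \emph{communication pattern} consists of events $t=1,\dots,N$. Event $t$ has an owner $k(t)$ and a past $\cP(t)\subseteq\{1,\dots,t-1\}$. The past contains all earlier events of the same owner, and $t'\in\cP(t)$ implies $\cP(t')\subseteq\cP(t)$. For example, a \emph{synchronous round} has one event per client, and the past of each consists of all events before that round.

In a \emph{$b$-bit protocol}, the message at event $t$ is an arbitrary function of $Y_{k(t)}$, the messages of $\cP(t)$, and shared random coins. Messages are prefix-free codewords, and those of each client have total length at most $b$. The output is any function of all messages and coins. Local computation, memory and the delivery of messages are free.

Let $p_j(t)$ be the last event of client $j$ in $\cP(t)$, and let $\ell_j$ be its last event overall, with value $0$ if there is none. Put $w_k=\lambda_k^2/(1-\lambda_k^2)$ and $a_0=0$. The \emph{amplification factor} $A$ is defined by
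\begin{equation}\label{eq:A}
a_t=w_{k(t)}\Big(1+\sum_{j\ne k(t)}a_{p_j(t)}\Big),\quad A=1+\sum_{k}a_{\ell_k}.
\end{equation}
Unrolling the recursion shows that $A$ is the sum of $w_{k_1}\cdots w_{k_m}$ over all sequences with $m\ge0$ and $k_i\ne k_{i+1}$ that occur as the owners of a chain of events, each in the past of the next. An event multiplies this total by at most $1+w_{k(t)}$, so $\ln A\le CN$.

\subsection{Proposed FedNBL}
A \emph{block} is a pair $B=(B^L,B^R)$ of $n\times s$ matrices, which has the size of one rank-$s$ message. Operations on blocks are componentwise, and $Y\circ B=(YB^R,Y^TB^L)$. A \emph{Gaussian block} has independent $\mathcal N(0,1/n)$ entries.

Client $k$ stores a pair of subspaces $\cQ_k$, initially zero. The operation $\Orth_k(B)$ projects $B$ onto the orthogonal complement of $\cQ_k$, obtaining $B'$. It then returns $Q=B'(B'^TB')^{-1/2}$ and adds the range of $Q$ to $\cQ_k$. If $B'$ is rank deficient, any orthonormal block orthogonal to $\cQ_k$ is used.

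\textbf{Algorithm~\ref{alg}} summarizes the method. Each client takes what is new in the contributions of the \emph{other} clients, runs a block Lanczos process from it, and uploads one weighted sum. The scalars $c_t$ and $\gamma_t$ do not depend on the data. Appendix~\ref{app:upper} specifies the width $s$, the quantizer and a stopping rule.

\begin{algorithm}[t]
\DontPrintSemicolon
Draw a shared Gaussian block $B_0$\;
Set $(B^k,c^k)\gets(0,0)$ for every client $k$\;
\For{each event $t$, with owner $k$}{
$\mathcal O\gets\{t'\in\cP(t):k(t')\ne k\}$\;
$B_t\gets B_0+\sum_{t'\in\mathcal O}M_{t'}$,\quad $c_t\gets1+\sum_{t'\in\mathcal O}\gamma_{t'}$\;
\eIf{$c_t-c^k<c_t/(N+1)$}{$(M_t,\gamma_t)\gets(0,0)$ (the event is idle)\;}{
$Q_0\gets\Orth_k(B_t-B^k)$\;
$Q_i\gets\Orth_k(Y_k\circ Q_{i-1})$ for $i=1,\dots,N$\;
Send $M_t\gets\sqrt{c_t-c^k}\,\mathrm{Quant}\big(\sum_{i=1}^N\lambda_k^iQ_i\big)$\;
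$\gamma_t\gets w_k(c_t-c^k)$,\quad $(B^k,c^k)\gets(B_t,c_t)$\;}
}
Run $O(\ln(2N))$ synchronous rounds of block power iteration for $\bar Y$, starting from $B_0+\sum_tM_t$\;
\caption{FedNBL}\label{alg}
\end{algorithm}

\emph{Remark 1:} The weight $w_k$ has a simple meaning. One local multiplication produces a new orthogonal direction and scales the squared overlap with the signal by $\lambda_k^2$. Combining all powers gives $\sum_{i\ge1}\lambda_k^{2i}=w_k$. A client's own contribution is excluded because it has already been fully exploited. This exclusion is the familiar principle behind expectation propagation \cite{minka} and non-backtracking spectral methods \cite{krzakala}. Our main point is that no encoding improves on it.

\section{Theoretical Analysis}\label{sec:theory}
We first bound the accuracy of every protocol and then show that FedNBL meets the bound. Assumption~\ref{ass} is in force throughout.

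\subsection{Limit for Arbitrary Protocols}
\begin{theorem}\label{thm:lower}
Consider any pattern with $N$ events and amplification factor $A$, and let $n\le b\le n^2$. Every $b$-bit protocol satisfies
\begin{equation}
\cE(\hat W)\ge1-CN^3\,\frac{Ab}{n^2}\Big(1+\ln\frac{n^2}{b}\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Since $\ln A\le CN$, a budget $b\ge n$ can give a constant improvement over the trivial estimate only if $b\ge cn^2/(N^4A)$.

\emph{Remark 2:} An argument that lost a constant factor per event would give $C^N$ in place of $A$, and could not distinguish one pattern from another. The proof loses only a factor $1+O(1/N)$ per event. It uses two consequences of the bit budget. First, the transcript reveals little about the shape of a client's local posterior. Second, one client cannot aim its message at the leading singular directions of another.

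\subsection{Communication Overhead}
\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is a constant $C_\delta$ such that the following holds for all $n\ge C_\delta$. Take any pattern with $N$ events and amplification factor $A$, and append $\lceil C_\delta\ln(2N)\rceil$ synchronous rounds. On this pattern, a protocol with
\begin{equation}
b\le(2N)^{C_\delta}\Big(\frac{n^2}{A}+n\Big)
\end{equation}
returns a matrix of rank at most $r$ with risk at most $\cE_{\rm cen}+\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The protocol is FedNBL, except when the budget allows the matrices to be sent in full. A client receives only the blocks of the others, so its downlink cost is at most $(K-1)b$.

The two theorems determine the number of rounds on any network. Suppose that each client sends one message per round, and that a message of client $j$ becomes available to client $k\neq j$ after $d_{kj}\ge1$ rounds. The $d_{kj}$ are fixed integers that obey the triangle inequality. A server gives $d_{kj}=1$, and relaying on a graph gives the graph distance. Let $\rho$ be the number for which the matrix
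\begin{equation}\label{eq:rho}
\big(w_k\,\rho^{-d_{kj}}\,\mathbf 1\{j\ne k\}\big)_{k,j=1}^K
\end{equation}
has spectral radius one.

\begin{corollary}\label{cor}
We have $\rho>1$. Fix any target risk in $(\cE_{\rm cen},1)$. For large $n$ and $n(\ln n)^C\le b\le n^2$, the least number of rounds in which a $b$-bit protocol attains the target is
\begin{equation}\label{eq:T}
T^\star=\frac{\ln(n^2/b)}{\ln\rho}+O\Big(\ln\Big(2+\ln\frac{n^2}{b}\Big)\Big).
\end{equation}
The constants may also depend on the target and the delays.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

The leading term does not depend on the target. The optimal risk therefore stays near $1$ for almost the whole training period, and then falls to the centralized level within a doubly logarithmic window.

\section{Examples}\label{sec:examples}
The following consequences are obtained by evaluating \eqref{eq:A} and \eqref{eq:rho}.

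\subsection{Synchronous Training}
With a server, $\rho$ is the positive root of
\begin{equation}\label{eq:sync}
\sum_{k=1}^K\frac{w_k}{\rho+w_k}=1 .
\end{equation}
Two clients give $\rho=\sqrt{w_1w_2}$, and $K$ equal clients give $\rho=(K-1)\lambda^2/(1-\lambda^2)$. The latter tends to $1$ at the global threshold $K\lambda^2=1$ and diverges at the local threshold $\lambda=1$. For $K=10$ and $\lambda^2=0.2$, $0.5$ and $0.9$, the required number of bits decays at the rate $2.25$, $9$ and $81$ per round, respectively.

Now consider FedDLR \cite{qiao} with uploads of rank at most $s$ and polylogarithmically many bits per entry. By Theorem~\ref{thm:lower}, it needs at least $\ln(n/s)/\ln\rho-O(\ln\ln n)$ rounds to improve on the zero model by a constant. This holds for every energy threshold, learning rate and number of local steps, and also if momentum or error feedback is added. FedNBL attains this number of rounds with the same bit budget up to polylogarithmic factors.

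\subsection{Stale and Sequential Training}
If all delays equal $d$, then $\rho$ is the $d$-th root of its synchronous value. To leading order, no protocol can hide staleness by keeping several messages in flight.

If $K$ equal clients speak cyclically, each hearing all earlier messages, then $a_t=w(1+a_{t-1}+\dots+a_{t-K+1})$. Hence $A=\Theta(z^N)$, where $w\sum_{i=1}^{K-1}z^{-i}=1$. A sweep through the clients can simulate a synchronous round, so \eqref{eq:T} with $\rho=z^K$ gives the optimal number of sweeps. For $K=10$ and $\lambda^2=0.5$, a sweep is worth a factor of about $1014$, against $9$ for a synchronous round with the same number of uploads.

\section{Conclusion}\label{sec:con}
We showed that a count of non-backtracking client sequences governs the communication needed to learn a low-rank model that no client can see alone. The lower bound allows arbitrary encoders, and low-rank messages on both links attain it. The results concern square matrices, Gaussian noise, a fixed rank and number of clients, and patterns chosen independently of the data. Data-dependent scheduling and nonlinear models are not covered.

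\appendix
\subsection{Proof of Theorem 1}\label{app:lower}
Fix the coins and let $\Pi$ be the transcript. Then $\cE(\hat W)\ge1-\frac1r\E\|\E[W^\star|\Pi]\|_F^2$. By the triangle inequality it suffices to bound each rank-one component separately. Conditioning on the other components only increases its contribution and leaves a protocol for the rank-one model. We therefore assume $r=1$.

Put $x=(u;v)\in\R^{2n}$ and
\[
\beta=\frac bn,\qquad\Delta=\beta\Big(1+\ln\frac n\beta\Big),\qquad\varepsilon=\frac1{2N}.
\]
Write $\wt Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ for the symmetric dilation of a matrix, and $\Ln{\cdot}=(\E|\cdot|^2)^{1/2}$.

\emph{Step 1: Spectral functions.}
Fix $L$ with $2<L<\min_k(\lambda_k+1/\lambda_k)$, and let $[z]$ be $z$ clipped to $[-L,L]$. Define
\begin{gather*}
D_k(z)=[z]-\lambda_k,\qquad\Sigma_k=(1-\lambda_kD_k)^{-1},\\
q_k=(1-\lambda_k^2)D_k^2\Sigma_k^2 .
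\end{gather*}
These are bounded Lipschitz functions of $[z]$, and $\Sigma_k>0$. Let $\semi(f)$ be the mean of $f$ under the semicircle law on $[-2,2]$. On that interval $\Sigma_k(z)=\sum_{i\ge0}\lambda_k^iU_i(z/2)$, where the Chebyshev polynomials $U_i(z/2)$ are orthonormal. Together with $\lambda_kD_k\Sigma_k=\Sigma_k-1$, this gives
\begin{equation}\label{eq:sc}
\semi(\Sigma_k)=\semi(D_k^2\Sigma_k)=\semi(q_k)=1,\quad\semi(D_k\Sigma_k)=0 .
\end{equation}

\begin{lemma}\label{lem}
Let $f$ be a $C$-Lipschitz function of $[z]$, and let $\Theta$ be any random variable. With $\mathsf I$ denoting mutual information,
\[
\E\big\|\E[f(\wt Y_k)|x,\Theta]-\semi(f)I\big\|_F^2\le C\Big(1+\frac{\mathsf I(Y_k;\Theta|x)}{n}\Big).
\]
\end{lemma}
\begin{proof}
The map $Y\mapsto f(\wt Y)$ is $C$-Lipschitz in the Frobenius norm. Given $x$, the matrix $Y_k$ is Gaussian with covariance $I/n$. Talagrand's inequality \cite{talagrand} bounds the squared Wasserstein distance from this law by $2/n$ times the relative entropy. Removing $\Theta$ from the conditioning therefore costs at most $C\mathsf I(Y_k;\Theta|x)/n$ in mean square. Replacing $Y_k$ by $Z_k$ then costs at most $C\E\|W^\star\|_F^2=C$.

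By invariance under rotations and transposition, $\E f(\wt Z_k)$ is a multiple of $I$. The mean spectral distribution of $Z_kZ_k^T$ is within $Cn^{-1/2}$ of the Marchenko--Pastur law in Kolmogorov distance \cite[Thm.~1.1]{gotze}. As $f$ has bounded variation, the multiple is $\semi(f)+O(n^{-1/2})$, which costs another constant.
\end{proof}

We also have $\Pr(\|Y_k\|>L)\le Ce^{-cn}$. Indeed, $\E[\|Y_k\|\,|\,x]$ is an even convex function of the spike size $\lambda_k|u||v|/n$, and its value at $1$ tends to $2$ by the phase transition. The spike size exceeds $1$ with exponentially small probability, and Gaussian concentration gives the claim.

Let $\xi_k=\wt Z_kx$. Then $D_k(\wt Y_k)x=\xi_k+e_k$, where $e_k=e_k'+e_k''$ with
\begin{gather*}
e_k'=\lambda_k\big((|v|^2/n-1)u;\ (|u|^2/n-1)v\big),\\
e_k''=([\wt Y_k]-\wt Y_k)x .
\end{gather*}
The vector $e_k'$ depends only on $x$ and has $\E|e_k'|^4\le C$. All moments of $e_k''$ are exponentially small. Moreover, $\E[\xi_k|x]=0$ and
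\[
\E[\xi_k\xi_k^T|x]=\frac1n\begin{pmatrix}|v|^2I&uv^T\\vu^T&|u|^2I\end{pmatrix}.
\]
It follows that $\Ln{e_k}\le C$ and
\begin{equation}\label{eq:second}
\E\big\|\E[(\xi_k+e_k)(\xi_k+e_k)^T|x]-I\big\|_F^2\le C .
\end{equation}

\emph{Step 2: Scores.}
Let $\Pi_t$ consist of the messages of $\cP(t)\cup\{t\}$. Given the other clients' matrices, the bits of client $j$ determine the transcript. Hence $\mathsf I(Y_j;\Pi_t|x)\le b$ for every $j$.

Each event $\{\Pi_t=\pi\}$ has the form $\bigcap_j\{Y_j\in\mathcal A_j\}$, and the same is true for $\Pi$. The set $\mathcal A_j$ is determined by the last message of client $j$ in $\pi$ and the messages in its past. In particular, the $Y_j$ are independent given $(x,\Pi_t)$.

The score of $Y_j$ is $\nabla_x\ln p(Y_j|x)=\lambda_j\xi_j$. As in \cite{barnes}, the score of the transcript is therefore a sum over clients, with terms
\[
h_t=\lambda_{k(t)}\E[\xi_{k(t)}|x,\Pi_t],\qquad h_0=0 .
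\]
We track the potential $\phi_0=0$,
\[
\phi_t=\max\Big\{\E|h_t|^2,\ \max_{l\ne k(t)}\E\big[h_t^Tq_l(\wt Y_l)h_t\big]\Big\}.
\]

Fix an event $t$ with owner $k$. Abbreviate $\lambda=\lambda_k$, $D=D_k(\wt Y_k)$ and $\Sigma=\Sigma_k(\wt Y_k)$, and set
\[
g=\sum_{j\ne k}h_{p_j(t)},\qquad\Phi=\sum_{j\ne k}\phi_{p_j(t)} .
\]
For distinct $i,j,k$ and a bounded matrix function $F$ of $Y_k$, conditional independence gives
\begin{equation}\label{eq:orth}
\E[h_{p_i(t)}^TFh_{p_j(t)}]=\lambda_i\lambda_j\E[\xi_i^TF\xi_j]=0 .
\end{equation}
Thus $\Ln g^2\le\Phi$ and $\Ln{D\Sigma g}^2\le\Phi/(1-\lambda^2)$. The score of the posterior held by client $k$ is
\begin{align}
S=\nabla_x\ln p(x|Y_k,\Pi_t)&=-x+\lambda\xi_k+g\nonumber\\
&=-\Sigma^{-1}x+g-\lambda e_k .\label{eq:score}
\end{align}

\emph{Step 3: A Stein identity.}
Let $\nu\sim\mathcal N(0,I_{2n})$ be independent of everything else, and define
\[
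\zeta=\sqrt{1-\varepsilon}\,Dx+\sqrt\varepsilon\,\nu,\qquad y=(x;\zeta).
\]
With $\Lambda=(I;\sqrt{1-\varepsilon}\,D)$ we have $y=\Lambda x+(0;\sqrt\varepsilon\,\nu)$. Put
\[
m=\Lambda\Sigma(g-\lambda e_k),\qquad\Gamma=\Lambda\Sigma\Lambda^T+\operatorname{diag}(0,\varepsilon I).
\]
If $m_\zeta$ is the lower half of $m$, then Step 2 gives
\begin{equation}\label{eq:m}
\Ln m^2\le C(\Phi+1),\quad\Ln{m_\zeta}\le\sqrt{\tfrac{\Phi}{1-\lambda^2}}+C .
\end{equation}

Let $\varphi$ be a smooth compactly supported vector field on $\R^{4n}$, which may depend on $\Pi_t$. Integrate by parts in $x$, pairing \eqref{eq:score} with $\Sigma\Lambda^T\varphi(y)$, and also in $\nu$. Adding the two identities yields
\begin{equation}\label{eq:stein}
\E\langle y-m,\varphi(y)\rangle=\E\langle\bar\Gamma,\nabla\varphi(y)\rangle,\quad\bar\Gamma=\E[\Gamma|y,\Pi_t].
\end{equation}
Each block of $\Gamma$ is a spectral function of $\wt Y_k$. By \eqref{eq:sc}, the diagonal blocks have semicircle mean $1$ and the others have mean $0$. Since $\zeta$ is the output of a Gaussian channel,
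\[
\mathsf I(Y_k;\Pi_t,\zeta|x)\le b+\E|Dx|^2/(2\varepsilon)\le b+Cn/\varepsilon .
\]
Lemma~\ref{lem} now gives
\begin{equation}\label{eq:kappa}
\kappa:=\E\|\bar\Gamma-I\|_F^2\le C\beta/\varepsilon .
\end{equation}

\emph{Step 4: From the Stein identity to entropy.}
We adapt the smoothing argument behind the HSI inequality of Ledoux, Nourdin and Peccati \cite{lnp}, adding a drift and a conditioning. For a random vector $y'$, let $\mathsf H(y')$ be the expected relative entropy of its law given $\Pi_t$ with respect to the standard Gaussian. Put $R=\mathsf H(y)-\mathsf H(x)$. By the chain rule, $R$ is the expected relative entropy of $\zeta$ given $(x,\Pi_t)$.

Let $y_\tau=(x_\tau;\zeta_\tau)=e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,\nu'$, where $\nu'$ is a new standard Gaussian vector. Let $\psi_\tau$ be the gradient of the log-density of $y_\tau$ given $\Pi_t$, relative to the standard Gaussian and evaluated at $y_\tau$. It is characterized by
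\[
\E\langle\psi_\tau,\varphi(y_\tau)\rangle=\E[\langle y_\tau,\varphi(y_\tau)\rangle-\operatorname{div}\varphi(y_\tau)].
\]
Applying \eqref{eq:stein} and integrating by parts in $\nu'$, we find for $\tau>0$ that
\begin{equation}\label{eq:psi}
\psi_\tau=\E\Big[e^{-\tau}m+\frac{e^{-2\tau}(\bar\Gamma-I)\nu'}{\sqrt{1-e^{-2\tau}}}\,\Big|\,y_\tau,\Pi_t\Big].
\end{equation}
The second term has mean square at most $\kappa/(2\tau)$. Hence $\Ln{\psi_\tau}^2\le2\Ln m^2+\kappa/\tau$.

For very small $\tau$ we use a cruder bound. The vector $\psi_0$ is a conditional expectation of
\[
y+\big(S+\sqrt{(1-\varepsilon)/\varepsilon}\,D\nu;\ -\nu/\sqrt\varepsilon\big),
\]
and $\E|S|^2\le Cn$. Relative Fisher information decreases along the flow, so $\Ln{\psi_\tau}^2\le Cn/\varepsilon$. De Bruijn's identity and \eqref{eq:kappa} give
\begin{align*}
\mathsf H(y)-\mathsf H(y_\varepsilon)&=\int_0^\varepsilon\Ln{\psi_\tau}^2\,d\tau\\
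&\le2\varepsilon\Ln m^2+\frac C\varepsilon\int_0^1\min\{n,\beta/\tau\}\,d\tau .
\end{align*}
The last integral equals $\Delta$.

Next apply the Gaussian logarithmic Sobolev inequality to $\zeta_\varepsilon$ given $(x_\varepsilon,\Pi_t)$. Only the lower half of \eqref{eq:psi} enters, so
\[
2\big(\mathsf H(y_\varepsilon)-\mathsf H(x_\varepsilon)\big)\le\Big(\Ln{m_\zeta}+\sqrt{\kappa/(2\varepsilon)}\Big)^2 .
\]
Also $\mathsf H(x_\varepsilon)\le\mathsf H(x)$ by data processing. Combine these three bounds with \eqref{eq:m}, \eqref{eq:kappa} and the inequality $(a+a')^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)a'^2$. The result is
\begin{equation}\label{eq:R}
2R\le(1+C\varepsilon)\frac{\Phi}{1-\lambda^2}+\frac{C\Delta}{\varepsilon^3}.
\end{equation}

\emph{Step 5: From entropy to the potential.}
Let $F=I$, or let $F=(1-\varepsilon)q_l(\wt Y_l)+\varepsilon I$ for some $l\ne k$. Conditionally on $(x,\Pi_t)$, let $\bar F$ be the mean of $F$, and let $\mu$ and $V$ be the mean and covariance of $\zeta$. Both $\bar F$ and $V$ are at least $\varepsilon I$.

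Since $F$ and $\zeta$ are conditionally independent,
\[
\E[\mu^TF\mu]=\E[\zeta^TF\zeta]-\E\tr(\bar FV).
\]
The inequality $z\ge1+\ln z$, applied to the eigenvalues of $\bar FV$, gives $\tr(\bar FV)\ge2n+\ln\det\bar F+\ln\det V$. The Gaussian maximizes entropy for a given covariance, so $2R\ge\E|\zeta|^2-2n-\E\ln\det V$. Therefore
\begin{equation}\label{eq:free}
\E[\mu^TF\mu]\le2R+\E[\zeta^T(F-I)\zeta]-\E\ln\det\bar F .
\end{equation}

The variables $F$ and $\zeta$ are also independent given $x$ alone. Thus
\begin{align*}
\E[\zeta^T(F-I)\zeta]={}&\E\tr(\bar F-I)\\
&+\E\big\langle\E[\zeta\zeta^T|x]-I,\ \E[F|x]-I\big\rangle .
\end{align*}
The last term is at most $C$, by \eqref{eq:second} and Lemma~\ref{lem} with constant $\Theta$. From $z-1-\ln z\le(z-1)^2/z$ and Lemma~\ref{lem} with $\Theta=\Pi_t$, we get
\[
\E[\tr(\bar F-I)-\ln\det\bar F]\le\varepsilon^{-1}\E\|\bar F-I\|_F^2\le C\beta/\varepsilon .
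\]
So \eqref{eq:free} is at most $2R+C\beta/\varepsilon$.

Now $h_t=\lambda\big(\mu/\sqrt{1-\varepsilon}-\E[e_k|x,\Pi_t]\big)$ and $\|F\|\le C$. For the second choice of $F$ we have $q_l(\wt Y_l)\preceq F/(1-\varepsilon)$. With \eqref{eq:R}, we conclude that
\begin{equation}\label{eq:rec}
\phi_t\le(1+C\varepsilon)\,w_k\Big(\frac{C\Delta}{\varepsilon^3}+\sum_{j\ne k}\phi_{p_j(t)}\Big).
\end{equation}

\emph{Step 6: The risk.}
Comparing \eqref{eq:rec} with \eqref{eq:A}, induction gives
\[
\phi_t\le(1+C\varepsilon)^tC\Delta\varepsilon^{-3}a_t\le CN^3\Delta a_t .
\]
The score of $x$ given $\Pi$ is $-x+h$, where $h=\sum_kh_{\ell_k}$. Its terms are orthogonal as in \eqref{eq:orth}, so $\E|h|^2\le CN^3\Delta A$.

Integration by parts in $u$ gives $\E[uv^T|\Pi]=\E[h^{(u)}v^T|\Pi]$, where $h^{(u)}$ is the upper half of $h$. We have $\E|h|^4\le Cn^2$ and $\Pr(|v|^2>2n)\le e^{-cn}$. Hence
\[
\E\|\E[W^\star|\Pi]\|_F^2\le\frac{\E[|h|^2|v|^2]}{n^2}\le\frac{2\E|h|^2}{n}+Ce^{-cn}.
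\]
The right side is at most $CN^3A\Delta/n$, which proves Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem 2}\label{app:upper}
\emph{Step 1: Parameters.}
We use $N$ only as an upper bound on the number of events, so we may assume $N\ge N_0$ for a large constant $N_0=N_0(\delta)$. The constants $c,C$ below do not depend on $N_0$. ``With high probability'' means with probability tending to one as $N_0,n\to\infty$, uniformly over patterns.

By a volume argument, an $n\times s$ matrix of operator norm at most $\varrho$ can be encoded to operator-norm accuracy $\varrho'$ with $\lceil ns\log_2(1+2\varrho/\varrho')\rceil$ bits. An input outside the range is encoded as zero.

If $\min\{A,n/N^{25}\}<N$, each client sends $Y_k$ to accuracy $1/N$ in one closing round. This fits the budget, and the perturbation argument of Step 6 recovers $\hat W_{\rm cen}$. From now on, assume $\min\{A,n/N^{25}\}\ge N$.

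Let $\bar a_t$ be the sum of the weights $\gamma_{t'}$ of client $k=k(t)$ up to event $t$, with $\bar a_0=0$. Then $c_t=1+\sum_{j\ne k}\bar a_{p_j(t)}$. At an active event $\bar a_t=w_kc_t$, and at an idle one $\bar a_t\ge\frac N{N+1}w_kc_t$. By induction, $\bar a_t\ge(\frac N{N+1})^ta_t\ge a_t/3$.

We stop the main loop before the first event that would raise $1+\sum_t\gamma_t$ above $n/N^{25}$, if there is one. An event multiplies this sum by at most a constant. Its final value $\bar A$ therefore satisfies
\[
c\min\{A,n/N^{25}\}\le\bar A\le\min\{A,n/N^{25}\}.
\]
Set
\[
s=\Big\lfloor\frac{n}{\bar AN^{24}}\Big\rfloor\ge N,\qquad\sigma=\sqrt{\frac sn},\qquad\eta=N^{-8}.
\]
Then $\frac12N^{-12}\le\sigma\sqrt{\bar A}\le N^{-12}$. We let $\mathrm{Quant}$ have accuracy $\eta\sigma$. As $\ln\bar A\le CN$, each message has at most $CNns$ bits.

\emph{Step 2: Gaussian representation.}
Let $X^L=[u_1,\dots,u_r]/\sqrt n$ and $X^R=[v_1,\dots,v_r]/\sqrt n$, and write $X=(X^L,X^R)$. The overlap of a block is the pair of $s\times r$ matrices $o(B)=B^TX$. The norm of a pair is the larger operator norm of its components, and $J$ swaps the components.

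We use Gaussian conditioning, as in \cite{bayati}. Suppose that $Q_{i-1}$ has just been added to $\cQ_k$, and let $P$ be the pair of projections onto $\cQ_k$. The compression of $Z_k$ to the complements of the previous subspaces has not been used, so it is still Gaussian given $X$ and all earlier computations. The two components of $(I-P)(Z_k\circ Q_{i-1})$ are disjoint submatrices of this compression. They are also disjoint from the part that remains unused.

Completing these submatrices with independent noise gives independent Gaussian blocks $G_{t,i}$, independent of $X$ and $B_0$. At event $t$, the block $Q_i$ is the normalization of
\begin{equation}\label{eq:rep}
(I-P)\big(G_{t,i}+\lambda_kX\,(Jo(Q_{i-1}))^T\big).
\end{equation}
Everything computed at event $t$ is thus a function of $X$, $B_0$ and the Gaussian blocks of $\cP(t)\cup\{t\}$.

Count $B_0$ among the Gaussian blocks. The subspaces in $\cQ_k$ have dimension at most $2N^2s$, and $CN\sigma\le\eta$. Standard Gaussian norm bounds give, with probability at least $1-CN^4e^{-cs}$,
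\begin{equation}\label{eq:good}
\begin{gathered}
\|X^TX-I\|,\ \|G^TG-I\|,\ \|G^TG'\|\le\eta,\\
\|o(G)\|\le C\sigma,\qquad\|PG\|\le\eta
\end{gathered}
\end{equation}
for all distinct Gaussian blocks $G,G'$. The last bound is asserted in two cases:
\begin{itemize}
\item $P$ and $G=G_{t,i}$ are as in \eqref{eq:rep};
\item $P$ is the projection at the start of an active event $t$, and $G$ belongs to a summand of $B_t-B^k$.
\end{itemize}
In both cases $G$ is independent of $P$. In the second case, either $P=0$, or $G$ belongs to another client's event outside the past of the previous active event of client $k$. We now assume \eqref{eq:good}.

\emph{Step 3: One active event.}
Let $t$ be active with owner $k$, and write $\lambda=\lambda_k$. Using the stored values before their update, put
\[
\delta_t=c_t-c^k,\quad H=\frac{B_t-B^k}{\sqrt{\delta_t}},\quad\omega_t=N^3\sigma\sqrt{c_t}.
\]
Note that $N\omega_t\le\eta$, and that $\omega_t$ is nondecreasing along the events of a client. Let $\bar M_t$ be the sum of the messages of client $k$ up to $t$. For a suitable constant $C_1$, we prove by induction on $t$ that
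\begin{gather}
\|o(Q_i)\|\le\omega_t\ \ (i\ge0),\quad\|Q_i-G_{t,i}\|\le C\eta\ \ (i\ge1),\label{eq:ind1}\\
\|o(\bar M_t)\|\le C_1N(t+1)\sigma\bar a_t .\label{eq:ind2}
\end{gather}
Idle events preserve \eqref{eq:ind2}.

By the induction hypothesis, $H$ is within $C\sqrt N\eta$ of a linear combination of Gaussian blocks. The squares of the coefficients sum to $1+O(\eta)$, because $\sum_{i=1}^N\lambda_j^{2i}=w_j+O(\eta)$. Their absolute values sum to at most $C\sqrt N$. By \eqref{eq:good},
\[
H^TH=I+O(N\eta),\qquad\|PH\|\le C\sqrt N\eta .
\]
By \eqref{eq:ind2}, both $o(B_t)$ and $o(B^k)$ have norm at most $C_1Nt\sigma c_t$. Since $\delta_t\ge c_t/(N+1)$ and $N\ge N_0$, we get $\|o(H)\|\le\omega_t/2$.

As long as all blocks in $\cQ_k$ have overlap at most $\omega_t$, we have $\|PX\|\le2N\omega_t$. Projecting and normalizing $H$ therefore gives
\[
o(Q_0)=o(H)+O(N^2\eta\omega_t).
\]
Similarly, \eqref{eq:rep} and \eqref{eq:good} give $Q_i=G_{t,i}+O(\eta)$ and
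\[
o(Q_i)=\lambda Jo(Q_{i-1})+o(G_{t,i})+O(N\eta\omega_t).
\]
The constants in these last two estimates come only from \eqref{eq:good}. As $\lambda<1$, an induction on $i$ proves \eqref{eq:ind1}.

Write $\sum_{i\ge1}\lambda^{2i}J^i=w_kJ_k$, where $J_k$ is a convex combination of the identity and $J$. Summing the last recursion with weights $\lambda^i$ yields
\[
o(M_t)=w_kJ_k\,o(B_t-B^k)+\sqrt{\delta_t}\,\big(\chi_t+O(N^2\eta\omega_t)\big).
\]
Here $\chi_t$ is a deterministic linear combination of the $o(G_{t,i})$ and $Jo(G_{t,i})$, with $\|\chi_t\|\le C\sigma$. Adding over the active events $t'\le t$ of client $k$, the first terms telescope:
\begin{equation}\label{eq:cum}
o(\bar M_t)=w_kJ_k\,o(B_t)+\sum_{t'}\sqrt{\delta_{t'}}\,\chi_{t'}+O\Big(\frac{\sigma c_t}{N^2}\Big).
\end{equation}
The first term has norm at most $C_1Nt\sigma\bar a_t$, and the others have norm at most $CN\sigma\bar a_t$. This proves \eqref{eq:ind2}.

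\emph{Step 4: The final overlap.}
Define ideal overlaps by dropping the error term from \eqref{eq:cum}. Each $J_k$ has norm at most one, so by induction the ideal and true values of $o(\bar M_t)$ differ by at most $Ct\sigma\bar a_t/N^2$. For $B=B_0+\sum_tM_t$, the difference is at most $C\sigma\bar A/N$.

Add the two components of the ideal overlap of $B$. This sum is unaffected by the maps $J_k$. It equals $\bar A$ times the sum of the components of $o(B_0)$, plus a linear combination of overlaps of the other Gaussian blocks. Given $X$ alone, its $s$ rows are therefore independent and identically distributed centered Gaussian vectors. Their covariance is at least $\bar A^2I_r/n$ when $\|X^TX-I\|\le\eta$. Its $r$-th singular value is then at least $\bar A\sigma/2$ with high probability.

Stack the components into $\mathbf B=(B^L;B^R)/\sqrt{\bar A}$ and $\mathbf X=(X^L;X^R)$. The estimate for $H^TH$ also applies to $B/\sqrt{\bar A}$. Writing $\mathsf s_r$ for the $r$-th singular value, we obtain with high probability
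\begin{equation}\label{eq:overlap}
\|\mathbf B\|\le2,\qquad\mathsf s_r(\mathbf B^T\mathbf X)\ge\sigma\sqrt{\bar A}/4 .
\end{equation}

\emph{Step 5: Overlap with the pooled singular vectors.}
Let $\mathbf Y$ and $\mathbf Z$ be the dilations of $\bar Y$ and $\bar Z$. Let $\Xi\in\R^{2n\times r}$ contain the leading eigenvectors of $\mathbf Y$, and put $\Omega=(1+\theta^2)I-\theta\mathbf Y$. With high probability, $\Omega\succeq\frac12(\theta-1)^2I$ on the orthogonal complement of $\Xi$.

Let $F=\Omega^{-1}(I-\Xi\Xi^T)\mathbf B$, where the inverse is taken on that complement. Set $F=0$ if the bound on $\Omega$ fails or if $\|\mathbf B\|>2$. Then $F$ is a function of the data and the coins, and $\|F\|\le C$.

Fix $i$ and let $x=(u_i;v_i)$. Given the data, the coins and the other components, the score of $x$ is
\[
S=-x+\theta\mathbf Zx=-\Omega x+e,\qquad\E|e|^2\le C .
\]
Its Jacobian has norm at most $C(1+\|\bar Z\|+|x|^2/n)$. Integration by parts gives $\E|F^TS|^2=-\E\langle FF^T,\nabla_xS\rangle\le Cs$, and hence $\E|F^T\Omega x|^2\le Cs$.

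By Markov's inequality and $\bar A\ge cN$, we have $\|\mathbf B^T(I-\Xi\Xi^T)\mathbf X\|\le\sigma\bar A^{1/4}$ with high probability. With \eqref{eq:overlap} and $\|\mathbf X\|\le2$, this yields
\begin{equation}\label{eq:start}
\mathsf s_r(\mathbf B^T\Xi)\ge c\sigma\sqrt{\bar A}\ge cN^{-12}.
\end{equation}

\emph{Step 6: Closing rounds.}
Each closing round multiplies the current $2n\times s$ matrix by $\mathbf Y+(\theta+1/\theta)I$, with every client sending its own summand. With high probability, the $r$ leading eigenvalues of this matrix exceed the moduli of all others by a constant factor.

By \eqref{eq:start}, after $\lceil C\ln N\rceil$ rounds the part orthogonal to $\Xi$ has norm at most $1/N$ times the $r$-th singular value of the part along $\Xi$. Over these rounds, norms and rounding errors grow by at most $N^C$. Hence $Cns\ln N$ bits per message make the rounding error equally small.

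By Wedin's perturbation theorem, the projection onto the $r$ leading left singular vectors of the result is within $C/N$ of $\Xi\Xi^T$. The upper right block of $\Xi\Xi^T$ is $\frac12\sum_{i\le r}\hat u_i\hat v_i^T$. We output $2(1-\theta^{-2})$ times the upper right block of the computed projection. It has rank at most $r$ and bounded Frobenius norm, and with high probability it is within $C/N$ of $\hat W_{\rm cen}$.

For completeness, we verify the risk of $\hat W_{\rm cen}$. The sum of the $r$ largest singular values of $\theta W^\star+\bar Z$ is convex in $\theta$ and tends to $r(\theta+1/\theta)$. Its derivative $\langle\sum_i\hat u_i\hat v_i^T,W^\star\rangle$ thus tends to $r(1-\theta^{-2})$, which gives $\cE(\hat W_{\rm cen})\to\cE_{\rm cen}$. For large $N_0$ and $n$, our output has risk at most $\cE_{\rm cen}+\delta$.

Each client sends at most $CN^2ns\le C(n^2/A+N^3n)$ bits. Absorbing $N_0$ into $C_\delta$ proves Theorem~\ref{thm:upper}.

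\subsection{Proof of Corollary 1}\label{app:cor}
The spectral radius of \eqref{eq:rho} decreases continuously and strictly to zero as $\rho$ grows. At $\rho=1$ it equals the root of \eqref{eq:sync}. That root exceeds one because $\sum_kw_k/(1+w_k)=\theta^2>1$. So $\rho$ is well defined and $\rho>1$.

For client $k$ in round $\tau\ge1$, the recursion \eqref{eq:A} reads
\[
a_{k,\tau}=w_k\Big(1+\sum_{j\ne k}a_{j,\tau-d_{kj}}\Big),
\]
with $a_{j,\tau}=0$ for $\tau\le0$. If $\pi$ is the positive eigenvector of \eqref{eq:rho}, then $\rho^\tau\pi_k$ solves the homogeneous recursion. Comparison over the first $\max d_{kj}$ rounds gives $a_{k,\tau}\ge c\rho^\tau$. The constant terms of round $\tau'$ contribute at most $C\rho^{\tau-\tau'}$, so $a_{k,\tau}\le C\rho^\tau$. A pattern of $T$ rounds thus has $N=KT$ and $A=\Theta(\rho^T)$.

Let $z=\ln(n^2/b)$. By Theorem~\ref{thm:lower}, reaching the target requires $T^3\rho^T(1+z)\ge ce^z$. This gives $T\ge z/\ln\rho-C\ln(2+z)$.

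Conversely, take $T=\lceil z/\ln\rho+C\ln(2+z)\rceil$ with $C$ large. Since $b\ge n(\ln n)^C$, the budget in Theorem~\ref{thm:upper} is at most $b$. Each closing round can be carried out in a bounded number of network rounds, which adds $O(\ln(2+z))$ rounds in total. This proves \eqref{eq:T}.

\end{document}
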